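# On the oracle properties of all non-degenerate stationary points of the penalized Rényi pseudodistance under arbitrary errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle properties of the non-concave penalized Rényi pseudodistance estimator in sparse linear regression are known for normal errors and for one unidentified local minimizer. We prove them for an arbitrary error vector independent of the design, and for every stationary point of the joint regression and scale problem that passes two checks on the fitted values. No starting point, side constraint or preliminary scale is needed. The total weight of the fit takes the place of the sample size and may be a vanishing fraction of it. The covariates must have a symmetric log-concave density whose curvature varies by a factor smaller than $1+1/\alpha$, where $\alpha$ is the robustness parameter. This constant is sharp. We also obtain existence of such points and, when the fitted scale stabilizes, studentized asymptotic normality.

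## 1 Introduction

Let the data follow the linear regression model (LRM)
$$Y_i=X_i^T\beta_0+U_i,\qquad i=1,\dots,n, \tag{1}$$
with design matrix $\mathbb X=(X_1,\dots,X_n)^T$ and error vector $U$. The vector $\beta_0\in\mathbb R^p$ has support $S$ of size $s\ge1$, and $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. The dimension $p$ may grow faster than any power of $n$.

Robust sparse estimators combine a robust loss with a penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). The Rényi pseudodistance (RP) gives a loss that estimates the coefficients and the scale together. In the LRM it coincides with the $\gamma$-divergence loss of Fujisawa and Eguchi (2008), which Kawashima and Fujisawa (2017) combined with the LASSO.

Castilla et al. (2020) introduced the minimum non-concave penalized RP estimator (MNPRPE), following Fan and Lv (2011) and Ghosh and Majumdar (2020). Their main result (Theorems 8–10) assumes i.i.d. normal errors. It states that some strict local minimizer has support $S$, has error of order $\sqrt{s/n}$, and is asymptotically normal if $s=o(n^{1/3})$. It does not identify this minimizer, and other error laws are left open.

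More is known when the scale is fixed. Loh (2017) identified with the oracle all stationary points of a constrained program that lie near $\beta_0$. Mei et al. (2018) and Zhang et al. (2019) proved uniqueness of the stationary point in a ball of fixed radius, under assumptions on the error law. Pan et al. (2021) obtained the oracle property for an iteratively reweighted Huber estimator. Hammouda et al. (2024) treated the fixed-scale version of the RP loss in dense models, inside a basin reached from a convex initial estimator. For an unknown scale, Loh (2021) pointed to the non-convexity of joint estimation and calibrated the Huber loss separately, and the joint theory of Miao et al. (2026) is unpenalized. Arbitrary errors independent of the design were handled by d'Orsi et al. (2021a, b) with the convex Huber loss at a given scale; see also Compton and Schramm (2026) for heteroskedastic errors.

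To our knowledge, no earlier result controls the stationary points of a redescending regression and scale criterion over the whole parameter space under arbitrary errors. We improve the theorem of Castilla et al. (2020) as follows.

1. The oracle property holds at every stationary point that passes two checks on the fit, simultaneously for all penalties (Theorem 3).
2. The errors may be asymmetric, dependent, discrete or without moments, and most of them may be outliers.
3. The design condition behind these statements has a sharp constant (Proposition 4).
4. For i.i.d. errors, asymptotic normality holds when $s\log(np)\log n=o(n)$ (Theorem 6 and Corollary 7).

In exchange, we assume a symmetric log-concave random design, whereas Castilla et al. (2020) impose matrix conditions on $\mathbb X$. The proofs are in the Appendix.

## 2 The RP based regularization method

### 2.1 The RP loss function

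Fix $\alpha>0$ and put $\gamma=\alpha/(1+\alpha)$. For $\beta\in\mathbb R^p$ and $\sigma>0$ define
$$e_i=Y_i-X_i^T\beta,\qquad w_i=\exp\Big(-\frac{\alpha e_i^2}{2\sigma^2}\Big),\qquad W=W(\beta,\sigma)=\sum_{i=1}^n w_i .$$
The RP loss is $-\sigma^{-\gamma}W/n$. We also write $\Phi(\sigma)=\sigma^{-\gamma}W(\beta_0,\sigma)$, which depends on the errors only.

**Remark 1.** If $X_i\sim N(0,\Sigma)$, a Gaussian integral gives, for every $U$,
$$E[\sigma^{-\gamma}W(\beta,\sigma)\mid U]=(\sigma/\bar\sigma)^{1-\gamma}\,\Phi(\bar\sigma),\qquad \bar\sigma^2=\sigma^2+\alpha(\beta-\beta_0)^T\Sigma(\beta-\beta_0).$$
Since $\gamma<1$, this increases strictly when $\beta$ moves towards $\beta_0$ with $\bar\sigma$ held fixed. So the expected loss has no critical point with $\beta\neq\beta_0$. Estimating the scale is essential here. If all $|U_i|=1$ and $\sigma<\sqrt\alpha$ is fixed, the expected loss is minimized where $\bar\sigma=\sqrt\alpha$, hence away from $\beta_0$.

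### 2.2 Non-concave penalty functions

A penalty is any function satisfying (C1) below. Exact selection also uses (C2).

**(C1)** $p_\lambda$ is nondecreasing, concave and continuously differentiable on $[0,\infty)$, with $p_\lambda'(0)=\lambda>0$.

**(C2)** For some $a>0$, $p'_\lambda(x)=0$ whenever $x\ge a\lambda$.

SCAD and MCP satisfy both conditions, and also $p_\lambda'(x)\ge\lambda-x/a$.

### 2.3 The estimation procedure

The objective function of the MNPRPE is
$$Q(\beta,\sigma)=-\frac{\sigma^{-\gamma}}{n}W(\beta,\sigma)+\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{2}$$
It is unbounded below: fit one observation exactly and let $\sigma\downarrow0$. Fits resting on very few observations must therefore be excluded, and we do so through $W$. To each $(\beta,\sigma)$ we attach a curvature and a noise level,
$$\omega=\frac{\alpha W}{n\sigma^{2+\gamma}},\qquad \eta=\sigma\sqrt{\frac{\log(np)}{W}} .$$

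**Definition 2.** A pair $(\beta,\sigma)$ is *stationary* if
$$\frac{\omega}{W}\sum_i w_ie_iX_{ij}=p'_\lambda(|\beta_j|)z_j,\qquad j=1,\dots,p, \tag{3}$$
$$\sum_i w_ie_i^2\le\frac{\sigma^2W}{1+\alpha}, \tag{4}$$
where $|z_j|\le1$, and $z_j=\operatorname{sgn}\beta_j$ if $\beta_j\ne0$. Given a constant $A$, the pair is *non-degenerate* if
$$W\ge A(\|\beta\|_0+1)\log(np)\log(en/W). \tag{5}$$

Condition (4) says that $\partial Q/\partial\sigma\ge0$. Thus every critical point of $Q$ is stationary, and so is every local minimizer, with or without a lower bound on $\sigma$.

## 3 Oracle properties for the MNPRPE

We assume $n\ge3$ and the following two conditions.

**(A1)** $X_i=\Sigma^{1/2}Z_i$, where the eigenvalues of $\Sigma$ lie in $[1/B,B]$. The $Z_i$ are i.i.d. with an even density $e^{-V}$, where $V\in C^2$ and
$$I\preceq\nabla^2V\preceq\kappa I,\qquad \kappa<1+1/\alpha .$$

**(A2)** $U$ is independent of $\mathbb X$.

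Gaussian designs have $\kappa=1$ and are allowed for every $\alpha$. Write $\Gamma=EX_1X_1^T$. Throughout, $c,C$ and $A_0$ are positive constants depending only on $(\alpha,\kappa,B)$, and $A\ge A_0$ is fixed. The values of $c$ and $C$ may change from line to line and never depend on $A$. Hats denote evaluation at $(\hat\beta,\hat\sigma)$.

**Theorem 3.** *With probability at least $1-C/n$, the following holds for every penalty and every non-degenerate stationary point $(\hat\beta,\hat\sigma)\in\mathbb R^p\times(0,\infty)$.*

*(i) $\|\hat\beta-\beta_0\|_2\le C\big\{\sqrt s\,\lambda/\hat\omega+(\|\hat\beta\|_0+1)^{1/2}\hat\eta\big\}$.*

*(ii) Suppose also that (C2) holds and that*
$$p'_\lambda(A\hat\eta)\ge A\hat\omega\hat\eta, \tag{6}$$
$$\beta_{\min}\ge a\lambda+A\lambda/\hat\omega. \tag{7}$$
*Then $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0$, the oracle equations $\sum_i\hat w_i\hat e_iX_{iS}=0$ hold, and*
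$$\|\hat\beta-\beta_0\|_\infty\le C\hat\sigma\sqrt{\frac{\log(np)}{\hat W}},\qquad \|\hat\beta-\beta_0\|_2\le C\hat\sigma\sqrt{\frac{s+\log n}{\hat W}} .$$
*Two such points with the same scale coincide.*

The two checks (5) and (6) involve neither $s$ nor the errors, and (7) is the signal strength condition. Since one event serves all penalties, $\lambda$ and $a$ may be chosen from the data.

The constant in (A1) cannot be increased.

**Proposition 4.** *Let $\kappa>1+1/\alpha$. There is a model (1) with $p=1$, bounded i.i.d. errors satisfying (A2), and a design satisfying (A1) apart from the bound on $\kappa$, with the following property. For SCAD with $\lambda=n^{-1/4}$ and any fixed $a$ and $A$, with probability tending to one, $Q$ has a critical point that satisfies (5), (6) and (7) while $|\hat\beta-\beta_0|$ stays bounded away from zero. At this point the upper bounds of Theorem 3 tend to zero.*

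The next result shows that the points described in Theorem 3 exist.

**Theorem 5.** *With probability at least $1-C/n$ the following holds. Let $0<\sigma_-\le\sigma_*<\sigma_+$ and $\theta\in(0,1)$, put $N=\sigma_-^\gamma\Phi(\sigma_*)$, and suppose*
$$\Phi(\sigma_+)\le(1-\theta)\Phi(\sigma_*),\qquad N\ge A\theta^{-2}(s+1)\log(np)\log(en/N).$$
*Then there is a non-degenerate $(\hat\beta,\hat\sigma)$ with $\sigma_-\le\hat\sigma<\sigma_+$ and $\hat W\ge\hat\sigma^\gamma\Phi(\sigma_*)$. It is a strict local minimizer of $Q$ on $\mathbb R^p\times[\sigma_-,\infty)$ for every penalty satisfying (C2), (6) and (7) at that point. If also $\Phi(\sigma_-)\le(1-\theta)\Phi(\sigma_*)$, then $\hat\sigma>\sigma_-$.*

Arbitrary errors can give stationary points at many scales. For a limit law we therefore ask that the selected scale stabilize. Define the standard error $\hat v>0$ by
$$\hat v^2=\sum_i\hat w_i^2\hat e_i^2\Big/\Big\{\sum_i\hat w_i(1-\alpha\hat e_i^2/\hat\sigma^2)\Big\}^2 .$$

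**Theorem 6.** *Let $(\hat\beta,\hat\sigma)$ satisfy the hypotheses of Theorem 3(ii) with probability tending to one. Assume that*

*(a) $\hat\sigma/\sigma_n\to_P1$ for some $\sigma_n$ depending only on $U$;*

*(b) $\hat\sigma^2\hat W/\sum_i\hat w_i^2\hat e_i^2=O_P(1)$;*

*(c) $s\log(np)\log(en/\hat W)\log n=o_P(\hat W)$.*

*Then $\|\hat\beta-\beta_0\|_2=O_P\big(\hat\sigma(s/\hat W)^{1/2}\big)$, and for any deterministic unit vectors $b=b_n\in\mathbb R^s$,*
$$\hat v^{-1}\,b^T\Gamma_{SS}^{1/2}(\hat\beta_S-\beta_{0S})\xrightarrow{\ \mathcal L\ }N(0,1). \tag{8}$$

## 4 Applications to non-normal and contaminated errors

We first allow a general error law together with remote outliers, in the sense of Fujisawa and Eguchi (2008).

**Corollary 7.** *Let $m$ prescribed errors be i.i.d. from a fixed law $F$ with $F([-x,x])=o(x^\gamma)$ as $x\downarrow0$; any bounded density qualifies. Let $\sigma_*$ maximize $\phi(\sigma)=\sigma^{-\gamma}\int e^{-\alpha u^2/(2\sigma^2)}dF(u)$. Suppose that the other $n-m$ errors satisfy $\sum e^{-\alpha U_i^2/(8\sigma_*^2)}=o_P(m)$, and that*
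$$s\log(np)\log(en/m)\log n=o(m).$$
*Use SCAD or MCP with both $a\lambda$ and $n\lambda/m$ of larger order than $\sqrt{\log(np)/m}$ and of smaller order than $\beta_{\min}$.*

*Then, with probability tending to one, $Q$ has a strict local minimizer with support $S$. It satisfies $\hat\sigma\to_P\sigma_*$, $\|\hat\beta-\beta_0\|_2=O_P(\sqrt{s/m})$ and (8).*

*If $m=n$ and $\phi''(\sigma_*)<0$, then $\hat\sigma-\sigma_*=O_P(n^{-1/2}+s/n)$. If in addition $s=o(\sqrt n)$, then $\sqrt n(\hat\sigma-\sigma_*)$ is asymptotically normal and asymptotically independent of the statistic in (8).*

For $F=N(0,\sigma_0^2)$ one has $\sigma_*=\sigma_0$, $\phi''(\sigma_0)<0$ and $m\hat v^2\to_P\sigma_0^2(1+\alpha)^3(1+2\alpha)^{-3/2}$. The case $m=n$ is then the error model of Castilla et al. (2020). Their stated rate for $\hat\sigma$ has no term $s/n$, although such a term is present even for maximum likelihood.

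The second application needs only counts of errors. Call a non-degenerate pair *calibrated* if it is stationary for the MCP penalty with derivative $\omega(2A\eta-x)_+$, where $\omega$ and $\eta$ are evaluated at the pair itself.

**Corollary 8.** *Let $\tau>0$, $q\ge1$ and $R=(8q)^{1/\gamma}$. Suppose that at least $m$ of the $|U_i|$ are at most $\tau$, and that at most $qm$ of them are at most $R\tau\sqrt{2\log(en/m)}$. Put $\eta_*=(8q)^{1/2+1/\alpha}\tau\sqrt{2\alpha\log(np)/m}$ and assume*
$$m\ge16A(s+1)\log(np)\log(en/m),\qquad\beta_{\min}\ge8A^2\eta_* .$$
*With probability at least $1-C/n$, a calibrated pair with $\hat\eta\le\eta_*$ exists, and every calibrated pair with $\hat\eta\le2\eta_*$ satisfies*
$$\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta_0,\qquad\|\hat\beta-\beta_0\|_2\le Cq^{1/2+1/\alpha}\tau\sqrt{(s+\log n)/m}.$$

Choosing a calibrated pair with nearly minimal $\hat\eta$ requires no knowledge of $m,\tau,q$ or $s$.

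For comparison, d'Orsi et al. (2021b) obtain error $\tau\sqrt{ns\log p}/m$ in polynomial time when $\tau$ is known and $m\gtrsim\sqrt{ns\log p}$, with no condition on $\beta_{\min}$. For bounded $q$, the bounds of Corollary 8 depend on $n$ only through logarithms. For $q=n/m$ the second count is automatic and the outliers are unrestricted. Our dependence on $n/m$ is then worse than theirs by the factor $(n/m)^{1/\alpha}$.

## 5 Conclusions

When the scale is estimated jointly with the coefficients, the RP scale equation supplies the curvature that is usually assumed of the error law. As a result, the oracle properties hold at all non-degenerate, adequately penalized stationary points, whatever the errors. This is true for $\kappa<1+1/\alpha$ and can fail for $\kappa>1+1/\alpha$; the boundary case is open.

We have not optimized $A_0$, and we do not treat contaminated covariates. The results validate a computed stationary point but do not bound the time needed to find one. Diakonikolas et al. (2025) give evidence of computational barriers when good observations are very scarce.

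## Appendix A: Proof of the main results

### A.1 Notation and tools

By (A2) we condition on $U$ and treat it as fixed. Unmarked norms are Euclidean or operator norms. Put
$$h=\sigma/\sqrt\alpha,\quad u_i=U_i/h,\quad\delta=(\beta-\beta_0)/h,\quad r_i=u_i-X_i^T\delta,\quad w(x)=e^{-x^2/2},\quad\psi(x)=xw(x).$$
As a function of $\delta$, $W=\sum w(r_i)$ has gradient $\Psi$ and Hessian $-H$, where
$$\Psi(\delta)=\sum\psi(r_i)X_i,\qquad H(\delta)=\sum\psi'(r_i)X_iX_i^T.$$
Condition (4) reads $\sum(r_i^2-\gamma)w(r_i)\le0$. The sums
$$K=\sum w(u_i),\qquad J=\sum\psi'(u_i),\qquad M=\sum\psi(u_i)^2\le K$$
are nonrandom functions of $h$.

Let $L=\log(np)$, $D_k=(k+1)L$ and $\Lambda(N)=\log(en/N)$. Let $\mathcal V_k$ be the union of the at most $p^k$ subspaces spanned by $\beta_0$ and $\min(k,p)$ coordinate vectors. Only $k$ with $D_k\le n$ will occur.

We use three standard facts.

**(F1)** If the negative log-density of a random vector has Hessian between constant positive definite matrices $H_1\preceq H_2$, its covariance lies between $H_2^{-1}$ and $H_1^{-1}$ (the Cramér–Rao inequality, and Brascamp and Lieb, 1976). In particular the eigenvalues of $\Gamma$ lie in $[1/(\kappa B),B]$.

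**(F2)** Marginals of log-concave densities are log-concave, and a log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ (Lovász and Vempala, 2007).

**(F3)** Under (A1), if $G$ is $l$-Lipschitz in the Frobenius norm, then $P(|G(\mathbb X)-EG(\mathbb X)|>x)\le2e^{-x^2/(2Bl^2)}$ (Bakry–Émery concentration; see Ledoux, 2001).

Suppose $G$ is odd and $l$-Lipschitz only on a symmetric set $\mathcal G$. The odd part of an $l$-Lipschitz extension of $G$ agrees with $G$ on $\mathcal G$ and has mean zero. Hence
$$P(\mathbb X\in\mathcal G,\ |G(\mathbb X)|>x)\le2e^{-x^2/(2Bl^2)}. \tag{9}$$

**Discretization.** By (F3) and a union bound, with probability at least $1-C/n$ we have $|X_i^Tv|\le C\sqrt n\|v\|$ for all $i$ and all $v\in\mathcal V_k$. On this event, let $\delta$ and $v$ each range over one of the subspaces, with $\|\delta\|\le\sqrt B\,n$ and $\|v\|\le1$. Every summand discretized below is then $n^C$-Lipschitz in $(u_i,\delta,v)$, and is at most $n^{-7}$ in absolute value when $|u_i|\ge n^C$.

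For a large constant $C'$, the vector $(\lfloor n^{C'}\min(|U_i|/h,n^{C'})\rfloor)_{i\le n}$ is coordinatewise monotone in $h$. It therefore takes at most $1+n^{2C'+1}$ values, which split $(0,\infty)$ into cells. We also split the ranges of $\delta$ and $v$ into cells of diameter $n^{-C'}$. This gives at most $e^{CD_k}$ cells in all, and our sums vary by at most $n^{-5}$ on each.

Consequently, a bound that fails with probability at most $2e^{-C''D_k}$ at each point of a nonrandom parameter set, with $C''$ large, holds on the whole set and for all $k$ with probability at least $1-C/n$, up to an error $Cn^{-5}$. If only $h$ varies, $\log n$ replaces $D_k$.

### A.2 Three lemmas

The first lemma is a finite-sample form of Remark 1. It is the only place where $\kappa<1+1/\alpha$ is used.

**Lemma 9.** *With probability at least $1-C/n$, for all $k$, $h>0$ and $\delta\in\mathcal V_k$ satisfying (4) and $W\ge CD_k$,*
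$$\delta^T\Psi(\delta)+cW\|\delta\|^2\le CD_k .$$

**Proof.** Fix $\delta\ne0$ and one observation. Write $\xi=X^T\delta$, $r=u-\xi$, $t^2=\delta^T\Sigma\delta$ and $\nu^2=t^2/(1+t^2)$. Let $E_u$ denote expectation under the law reweighted by $w(r)/Ew(r)$.

The reweighting adds $\Sigma^{1/2}\delta\delta^T\Sigma^{1/2}$ to $\nabla^2V$. By (F1), the variance $v(u)$ of $\xi$ under $E_u$ satisfies
$$\frac{t^2}{\kappa+t^2}\le v(u)\le\nu^2 .$$
The reweighted laws form an exponential family in $u$ with statistic $\xi$, and $E_0\xi=0$ by symmetry. Thus
$$E_u\xi=\int_0^uv,\qquad \mu:=E_ur=\int_0^u(1-v).$$
Since $v\le t^2(1-v)$, we get $|E_u\xi|\le t^2|\mu|$. Therefore
$$E_u[r\xi]=\mu E_u\xi-v\le t^2\mu^2-v=t^2E_ur^2-(1+t^2)v\le t^2(E_ur^2-1/\kappa).$$
Put $g=(1/\kappa-\gamma)/2$, which is positive by (A1), and
$$F=w(r)\{r\xi/t^2-r^2+\gamma+g\}.$$
We have shown that $EF\le-g\,Ew(r)$.

Let $e=\xi-E_u\xi$. The second derivative of its cumulant generating function under $E_u$ is $v(u+\cdot)\le\nu^2$, so $E_ue^{xe}\le e^{x^2\nu^2/2}$. From $\mu=r+e$ we obtain $|\xi|/t^2\le|r|+|e|/\nu^2$, and hence
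$$|F|\le C\,w(r)^{1/2}\,\nu^{-1}(1+|e|/\nu).$$
Using $e^x\le1+x+x^2e^{|x|}$, for a small constant $c_1$,
$$Ee^{c_1\nu^2F}\le1-c_1g\nu^2Ew(r)+Cc_1^2\nu^2Ew(r)\le1 .$$
The function $\nu^2F$ is smooth in $\delta$, also at zero. Independence, Markov's inequality and discretization give $\nu^2\sum_iF_i\le CD_k$ for all $h$ and all $\delta\in\mathcal V_k$ with $t\le n$. Under (4) this implies
$$\delta^T\Psi(\delta)+gt^2W\le C(1+t^2)D_k .$$
For $W\ge2CD_k/g$ the term $Ct^2D_k$ is absorbed on the left, which proves the claim when $t\le n$.

If $t=n$, (F1) and (F2) give $Ew(r_i)\le C/n$, so $Ee^W\le C$. By discretization, $W\le CD_k$ at all such points. If $t>n$, replacing $(h,\delta)$ by $(ht/n,\delta n/t)$ shrinks every $|r_i|$ and cannot decrease $W$. Hence $W\le CD_k$ there too. Enlarging the constant in the hypothesis excludes this case. ∎

Put $\bar w(x)=(1+x^2)w(x)$, so that $\psi'=2w-\bar w$ and $\psi^2=w\bar w-w^2$.

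**Lemma 10.** *With probability at least $1-C/n$ the following holds for all $h>0$, $k$, $N\le n$ and $\varepsilon\le1$ with $D_k\le\varepsilon^2N$. Let $\delta,v\in\mathcal V_k$ with $\|v\|=1$ and $\|\delta\|^2\Lambda(N)\le\varepsilon^2$. Let $f\in\{w,\bar w,w^2,w\bar w\}$, and let $\zeta_i\equiv1$ or $\zeta_i=(X_i^Tv)^2$. Then*
$$\Big|\sum f(r_i)\zeta_i-E\zeta_1\sum f(u_i)\Big|\le C\varepsilon\Big(\sum f(u_i)+N\Big).$$

**Proof.** Fix the parameters and write $\Lambda=\Lambda(N)\ge1$. By (F3), $\xi=X^T\delta$ is sub-Gaussian with variance proxy $B\varepsilon^2/\Lambda$. We claim that
$$\|f(u-\xi)-f(u)\|_{L^4}\le C\varepsilon\{f(u)+N/n\}. \tag{10}$$
Since $|f'(y)|\le Ce^{-y^2/4}$, the difference is at most $C|\xi|(e^{-u^2/16}+1_{\{|\xi|>|u|/2\}})$. Its $L^4$ norm is at most $C\varepsilon e^{-cu^2}$, which proves (10) when $cu^2\ge\Lambda$.

When $cu^2<\Lambda$, use $|f'(y)|\le2(1+|y|)f(y)$ and $f(u-y)\le f(u)e^{2(1+|u|)|y|}$. The difference is then at most
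$$2f(u)\,|\xi|(1+|u|+|\xi|)\,e^{2(1+|u|)|\xi|}.$$
Here $(1+|u|)\xi$ has variance proxy $C\varepsilon^2$, so (10) follows again.

Let $T_i=f(r_i)\zeta_i$ and $b_i=f(u_i)+N/n\le C$. By (10) and the Cauchy–Schwarz inequality,
$$|ET_i-f(u_i)E\zeta_1|\le C\varepsilon b_i,\qquad E[T_i^2e^{cT_i}]\le Cb_i.$$
Hence $\log Ee^{x(T_i-ET_i)}\le Cx^2b_i$ for $|x|\le c$. Taking $x=\pm c\varepsilon$ gives
$$\Big|\sum(T_i-ET_i)\Big|\le C\varepsilon\sum b_i+CD_k/\varepsilon$$
outside an event of probability $2e^{-C''D_k}$, and $D_k/\varepsilon\le\varepsilon N$.

Now discretize. Rounding $N/n$ and $\varepsilon$ up to powers of $1/2$ preserves the hypotheses and leaves only $O(\log^2n)$ pairs to cover. ∎

Suppose $J\ge(1-\gamma)K/2$, so that $\sum\bar w(u_i)=2K-J\le2K$. Whenever Lemma 10 applies with $N=K$, it gives, for $|T|\le k$ and unit $v$ supported on $T$,
$$\|H_{TT}(\delta)-J\Gamma_{TT}\|\le C\varepsilon K,\qquad\sum w(r_i)(X_i^Tv)^2\le CK. \tag{11}$$
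In particular $H_{TT}(\delta)\succeq cKI$ once $\varepsilon$ is below a constant.

Call $h$ *regular* if $J\ge(1-\gamma)K/2$ and $\varepsilon_h:=(D_s\Lambda(K)/K)^{1/2}\le c_0$, where $c_0$ is a small constant fixed in the next proof.

The next lemma uses symmetry of the design in place of symmetry of the errors, as in d'Orsi et al. (2021a). Studying an M-estimator through its sensitivity to the data is in the spirit of Lei et al. (2018).

**Lemma 11.** *Fix a unit vector $b\in\mathbb R^s$. With probability at least $1-C/n$, for every regular $h$ there is a vector $\delta^o=\delta^o(h)$, supported on $S$ and not depending on $b$, such that $\Psi_S(\delta^o)=0$ and*
$$\|\delta^o\|\le\frac{C\|\Psi_S(0)\|}K\le C\sqrt{\frac{s+\log n}K},\qquad\|\delta^o\|_\infty\le C\sqrt{\frac LK},\qquad\|\Psi(\delta^o)\|_\infty\le C\sqrt{KL},$$
$$\big|b^T\{J\Gamma_{SS}\delta^o_S-\Psi_S(0)\}\big|\le C\varepsilon_h\sqrt{K\log n}.$$

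**Proof.** *Construction.* The map $\mathbb X\mapsto\Psi(0)=\mathbb X^T\psi(u)$ is $\sqrt K$-Lipschitz, and $E\|\Psi_S(0)\|^2\le BsK$. By (F3) and discretization in $h$, $\|\Psi_S(0)\|\le C\sqrt{K(s+\log n)}$ for all regular $h$.

Let $\mathcal G$ be the set of designs such that both $\mathbb X$ and $-\mathbb X$ satisfy this bound, the discretization event and Lemma 10. Then $P(\mathbb X\in\mathcal G)\ge1-C/n$.

Fix a regular $h$ and consider the ball of vectors supported on $S$ with radius $\rho=C_1\sqrt{D_s/K}$, where $C_1\ge2$. On this ball (11) holds with $k=s+1$ and $\varepsilon=C_1\varepsilon_h\ge\rho$. Choose $C_1$ large and then $c_0$ small. For $\mathbb X\in\mathcal G$, $W$ is then $cK$-strongly concave on the ball, and its unique maximizer $\delta^o$ satisfies
$$\|\delta^o\|\le\|\Psi_S(0)\|/(cK)\le\rho/2.$$
So $\Psi_S(\delta^o)=0$. Define $R=\Psi(\delta^o)-\Psi(0)+J\Gamma\delta^o$. The vectors $\delta^o$, $\Psi(\delta^o)$ and $R$ are odd functions of $\mathbb X\in\mathcal G$.

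*Lipschitz bounds.* For all real $x,y$,
$$|\psi(x)-\psi(y)|\le C|x-y|\max\{w(x),w(y)\}^{1/2}. \tag{12}$$
For equal signs this follows from $|\psi'|\le C\sqrt w$ and monotonicity of $w$. For opposite signs it follows from $|x-y|=|x|+|y|$.

Take $\mathbb X,\tilde{\mathbb X}\in\mathcal G$ and let $\mathbb D=\tilde{\mathbb X}-\mathbb X$ have rows $d_i^T$. Tildes refer to $\tilde{\mathbb X}$. Evaluate both residual vectors $r,\tilde r$ at $\delta=\delta^o(\mathbb X)$. Then $\psi(\tilde r_i)\tilde X_i-\psi(r_i)X_i$ equals each of
$$\psi(r_i)d_i+\{\psi(\tilde r_i)-\psi(r_i)\}\tilde X_i,\qquad\psi(\tilde r_i)d_i+\{\psi(\tilde r_i)-\psi(r_i)\}X_i .$$
Use the first form when $w(\tilde r_i)\ge w(r_i)$ and the second otherwise.

We have $|\tilde r_i-r_i|\le\varepsilon\|d_i\|$. By (12), and (11) at $\delta$ and at $0$, both $\|\psi(r)-\psi(u)\|$ and $\|\psi(\tilde r)-\psi(u)\|$ are at most $C\varepsilon\sqrt K$. For $T=S\cup\{j\}$, the Cauchy–Schwarz inequality with (11) and (12) now gives
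$$\big\|\{\tilde\Psi(\delta)-\Psi(\delta)-\mathbb D^T\psi(u)\}_T\big\|\le C\varepsilon\sqrt K\|\mathbb D\|_F .$$
Integrating the Hessian bound in (11) from $\delta^o$ to $\tilde\delta^o$ and adding, we get
$$\|(\tilde R-R)_T\|\le C\varepsilon\big(K\|\tilde\delta^o-\delta^o\|+\sqrt K\|\mathbb D\|_F\big).$$
Since $J\Gamma_{SS}\delta^o_S=\Psi_S(0)+R_S$ and $\varepsilon$ is small, $\delta^o$ is $C/\sqrt K$-Lipschitz on $\mathcal G$. It follows that $R_T$ is $C\varepsilon\sqrt K$-Lipschitz and that $\Psi_j(\delta^o)$ is $C\sqrt K$-Lipschitz.

*Conclusion.* Apply (9) to $\delta^o_j$, $\Psi_j(\delta^o)$ and $b^TR_S$, at one regular $h$ from each cell containing a regular value. A union bound gives the stated inequalities at these values. Within a cell, strong concavity shows that $\delta^o$ changes by at most $Cn^{-5}/K$ between regular values. By (11), $\Psi_j(\delta^o)$ and $R_S$ then change by at most $Cn^{-5}$. These errors are absorbed in the bounds. ∎

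### A.3 Proof of Theorem 3

Work on the events of the three lemmas and drop the hats. Put $k_0=\|\beta\|_0$, $\Delta=\beta-\beta_0$, $\ell=\lambda/\omega$ and $g=(h/W)\Psi(\delta)$. By (3), $g_j=p'_\lambda(|\beta_j|)z_j/\omega$. So $|g_j|\le\ell$ for all $j$, and $g_j\Delta_j\ge0$ for $j\notin S$.

Multiplying the inequality of Lemma 9 by $h^2/W$ gives
$$c\|\Delta\|^2\le C(k_0+1)\eta^2+\sum_{j\in S}|g_j\Delta_j|. \tag{13}$$
The sum is at most $\sqrt s\,\ell\|\Delta\|$, which proves (i). We prove (ii) in three steps.

*Step 1: localization.* By (6), $\ell\ge A\eta$. If $j\in S$ and $g_j\ne0$, then $|\beta_j|<a\lambda$, so (7) gives $|\Delta_j|\ge A\ell$ and $|g_j\Delta_j|\le\Delta_j^2/A$. For large $A_0$, (13) yields $\|\Delta\|^2\le C(k_0+1)\eta^2$.

Each $j\in S$ with $\beta_j=0$ contributes at least $A^4\eta^2$ to $\|\Delta\|^2$, so there are at most $k_0$ such indices. Thus $T=S\cup\operatorname{supp}\beta$ has size $k\le2k_0$, and
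$$\|\delta\|^2\le CD_k/W,\qquad\hat\varepsilon^2:=D_k\Lambda(W)/W\le2/A. \tag{14}$$

*Step 2: regularity of the scale.* This step uses only (4), (14), and the fact that $\delta$ is supported on a set $T\supseteq S$ of size $k$. By (4), $\sum\bar w(r_i)\le(1+\gamma)W$. Apply Lemma 10 with $N=W$, $\varepsilon=C\hat\varepsilon$ and $f=w,\bar w$ to get
$$|K/W-1|\le C\hat\varepsilon,\qquad J=2K-\sum\bar w(u_i)\ge(1-\gamma-C\hat\varepsilon)K.$$
Also $\varepsilon_h\le C\hat\varepsilon$, so $h$ is regular for large $A_0$. On the segment from $\delta$ to $\delta^o(h)$, (11) holds with $\varepsilon=C\hat\varepsilon$. Hence
$$\{\Psi(\delta^o)-\Psi(\delta)\}^T(\delta-\delta^o)\ge cW\|\delta-\delta^o\|^2. \tag{15}$$

*Step 3: comparison with the oracle.* This follows the usual restricted convexity argument (compare Loh, 2017). Put $\beta^o=\beta_0+h\delta^o$, $g^o=(h/W)\Psi(\delta^o)$ and $d=\beta-\beta^o$. By Lemma 11,
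$$g_S^o=0,\qquad\|g^o\|_\infty\le C\eta,\qquad\|\beta^o-\beta_0\|_\infty\le C\eta. \tag{16}$$
By (15), $c\|d\|^2\le\sum_j(g^o_j-g_j)d_j$. We bound each term.

- If $j\in S$, the term vanishes unless $|\beta_j|<a\lambda$. In that case $|d_j|\ge A\ell-C\eta\ge A\ell/2$, and the term is at most $2d_j^2/A$.
- If $j\notin S$ and $|d_j|\le A\eta$, then $g_jd_j\ge A\eta|d_j|$ by (6), and the term is nonpositive.
- If $j\notin S$ and $|d_j|>A\eta$, the term is at most $C\eta|d_j|\le Cd_j^2/A$.

So $c\|d\|^2\le C\|d\|^2/A$, and $d=0$ for large $A_0$. The bounds follow from Lemma 11, and the signs are correct because $\beta_{\min}\ge A^2\eta>C\eta$. Finally, $\beta^o$ is determined by the data and $h$, which gives the last assertion. ∎

### A.4 Proof of Proposition 4

Since $1/\kappa<\gamma<1$, there are $0<t_1<t_2$ with
$$\frac{1+t_1^2}{\kappa+t_1^2}<\gamma<\frac{1+t_2^2}{\kappa+t_2^2}.$$
Take $X=Z$ with $V$ even and $V''$ continuous with values in $[1,\kappa]$. Let $V''=\kappa$ on $[-z_0,z_0]$ and $V''=1$ outside $[-z_0-1,z_0+1]$. With $\xi=tZ$ and the notation of Lemma 9, define
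$$P_1(t,u)=E[w(r)r\xi],\qquad P_2(t,u)=E[w(r)(r^2-\gamma)].$$

At $u=0$ these equal $-v(0)Ew(\xi)$ and $(v(0)-\gamma)Ew(\xi)$. As $z_0\to\infty$, dominated convergence gives $v(0)\to t^2/(\kappa+t^2)$. Fix $z_0$ so that $v(0)(1+t^{-2})-\gamma$ is negative at $t_1$ and positive at $t_2$.

Integration by parts gives $E_uV'(Z)=t\mu$. Since $V'(z)-z$ is bounded, $E_u\xi=t^2\mu+O(1)$ uniformly on $[t_1,t_2]$. As $u=\mu+E_u\xi\to\infty$, we therefore have $\mu\to\infty$ and
$$P_1=\{t^2\mu^2+O(\mu)\}Ew(r),\qquad P_2=\{\mu^2+O(1)\}Ew(r).$$
So $\varrho:=P_2/P_1\to t^{-2}$ uniformly. Fix $u_1>0$ such that, for all $u\ge u_1$, $P_1>0$ on $[t_1,t_2]$ and $v(0)(1+\varrho)-\gamma$ is negative at $t_1$ and positive at $t_2$.

Let $U_i=0$ with probability $\pi$ and $U_i=1$ otherwise. Parametrize $h=1/u$ and $\beta=\beta_0+th$. The critical point equations of the loss are the sample versions of $\bar P_1=\bar P_2=0$, where $\bar P_j=\pi P_j(t,0)+(1-\pi)P_j(t,u)$.

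Choose $\pi>0$ so small that $\bar P_1>0$ on the side $u=u_1$. Since $P_1(t,u)\to0$ uniformly as $u\to\infty$, there is $u_2>u_1$ with $\bar P_1<0$ on the side $u=u_2$. Moreover,
$$\bar P_2-\varrho\bar P_1=\pi\{v(0)(1+\varrho)-\gamma\}Ew(\xi)$$
has opposite strict signs on the sides $t=t_1$ and $t=t_2$.

By the uniform law of large numbers, with probability tending to one the sample versions (with the same $\varrho$) have these signs, and $W/n$ is bounded away from zero on $[t_1,t_2]\times[u_1,u_2]$. The Poincaré–Miranda theorem gives a common zero. There $\hat\beta-\beta_0\ge t_1/u_2$, $\hat\omega\asymp1$ and $\hat\eta\asymp\sqrt{\log n/n}$.

Take $\beta_0=1$. For large $n$ the penalty is flat near $\hat\beta$, so this is a critical point of $Q$, and (5)–(7) hold. ∎

### A.5 Proof of Theorem 5

Let $\rho_1=C_2\sqrt{D_s/N}$, with $C_2\ge1$ large relative to the constants of Lemma 9. Maximize $\sigma^{-\gamma}W$ over the compact set
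$$\operatorname{supp}\beta\subseteq S,\qquad\sigma_-\le\sigma\le\sigma_+,\qquad\|\beta-\beta_0\|\le\rho_1h,$$
and take a maximizer with the largest $\sigma$. Comparison with $(\beta_0,\sigma_*)$ gives $W\ge\sigma^\gamma\Phi(\sigma_*)\ge N$. Since $N/\Lambda(N)$ is increasing, the maximizer is non-degenerate.

Lemma 10 with $\varepsilon=C_2\theta/\sqrt A$ gives $W\le K+C\varepsilon(K+W)$. For large $A_0$ this implies $K>(1-\theta)W$, and so $\Phi(\sigma)>(1-\theta)\Phi(\sigma_*)$. Hence $\sigma\ne\sigma_+$, and $\sigma\ne\sigma_-$ under the additional hypothesis.

Increasing $\sigma$ is feasible, so (4) holds. Moving $\beta$ towards $\beta_0$ is feasible, so $\delta^T\Psi(\delta)\ge0$. Lemma 9 then gives $\|\delta\|^2\le CD_s/W<\rho_1^2$. The ball constraint is thus inactive and $\Psi_S(\delta)=0$. Step 2 of Section A.3 applies with $T=S$, and (15) gives $\delta=\delta^o(h)$.

The Hessian of $W$ in $\beta_S$ is negative definite at this point. By the implicit function theorem, the criterion maximized locally over $\beta_S$ is analytic in $\sigma$. It is not constant, because $\sigma$ was chosen largest. So the maximizer is strict among nearby feasible points supported on $S$.

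Now assume (C2), (6) and (7). By (16), $|\beta_j|>a\lambda$ on $S$, where the penalty is locally constant. Off $S$, the partial derivatives of the loss are at most $C\omega\eta<\lambda$ in absolute value. By continuity, at any nearby point with a nonzero coordinate off $S$, setting those coordinates to zero strictly decreases $Q$. The point is therefore a strict local minimizer. ∎

### A.6 Proof of Theorem 6

Let $\hat J=\sum\psi'(\hat r_i)$ and $\hat M=\sum\psi(\hat r_i)^2$, so that $\hat v=\hat h\hat M^{1/2}/\hat J$. With probability tending to one, $\hat\delta=\delta^o(\hat h)$. By (c) and Lemma 10, the differences $\hat W-K(\hat h)$, $\hat J-J(\hat h)$ and $\hat M-M(\hat h)$ are $o_P(\hat W)$. Also $\hat J\ge(1-\gamma)\hat W$ by (4), and $\hat W=O_P(\hat M)$ by (b).

Put $h_n=\sigma_n/\sqrt\alpha$, $\hat y=\log(\hat h/h_n)=o_P(1)$, $\tilde b=\Gamma_{SS}^{-1/2}b$ and
$$G(y)=\sum_i\psi(e^{-y}U_i/h_n)X_{iS}.$$
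By the last bound of Lemma 11 and (c), the statistic in (8) equals
$$(1+o_P(1))\,\tilde b^TG(\hat y)/\hat M^{1/2}+o_P(1).$$

Let $K_n=K(e^{-1/10}h_n)$, which is at most $K(\hat h)$ with probability tending to one. Since $e^{2/5}<2$, we have $\psi(x)^2+x^2\psi'(x)^2\le Cw(e^{1/5}x)$. Hence, given $U$ and for $|y|\le1/10$,
$$E\|G(y)\|^2+E\|G'(y)\|^2\le CsK_n,\qquad E\{\tilde b^TG'(y)\}^2\le CK_n,$$
$$|M(e^yh_n)^{1/2}-M(h_n)^{1/2}|\le C|y|K_n^{1/2}.$$
Integrating $\|G'\|$ over $[-1/10,1/10]$ gives $\|G(\hat y)\|=O_P(\sqrt{sK_n})$, and Lemma 11 yields the rate. Integrating $|\tilde b^TG'|$ over $[-\tau,\tau]$ and letting $\tau\downarrow0$ gives $\tilde b^T\{G(\hat y)-G(0)\}=o_P(\sqrt{K_n})$. Moreover $\hat M/M(h_n)\to_P1$ and $M(h_n)\to_P\infty$.

It remains to consider $\tilde b^TG(0)/M(h_n)^{1/2}$. Given $U$, this is a sum of independent centered variables with total variance one. Their third absolute moments sum to at most $CM(h_n)^{-1/2}$. The Berry–Esseen theorem proves (8). Because it is applied conditionally on $U$, the statistic is asymptotically independent of any function of the errors. ∎

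### A.7 Proof of Corollary 7

We have $\int w(u/h)\,dF(u)=\int_0^\infty F([-hx,hx])\psi(x)\,dx$. By dominated convergence, $\phi$ tends to zero at $0$, and it clearly tends to zero at $\infty$. As $\phi$ is positive and analytic, $\sigma_*$ exists and is a strict local maximizer.

For $\sigma\le2\sigma_*$, $\Phi(\sigma)/m\to_P\phi(\sigma)$. So for every small fixed $\tau$, Theorem 5 applies with $\sigma_\pm=(1\pm\tau)\sigma_*$ and some $\theta>0$, including its last assertion. Letting $\tau\to0$ slowly gives an interior point with $\hat\sigma\to_P\sigma_*$.

Let $h_*=\sigma_*/\sqrt\alpha$. By the uniform law of large numbers, $K(\hat h)/m$, $J(\hat h)/m$ and $M(\hat h)/m$ converge to the $F$-means of $w$, $\psi'$ and $\psi^2$ at $u/h_*$. The other errors contribute at most $C\sum w(U_i/(2h_*))=o_P(m)$ to each sum. The first and third limits are positive.

Thus $\hat W\asymp m$, $\hat\omega\asymp m/n$ and $\hat\eta\asymp\sqrt{L/m}$. The conditions on $a$ and $\lambda$ give (6) and (7), and Lemma 10 gives (b). Theorems 3, 5 and 6 now prove the first part.

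Let $m=n$ and $\chi(x)=(x^2-\gamma)w(x)$. The scale equation and the boundedness of $\chi''$ give
$$0=\sum\chi(\hat r_i)=\sum\chi(U_i/\hat h)-\hat\delta_S^T\sum\chi'(U_i/\hat h)X_{iS}+O(\|\mathbb X\hat\delta\|^2).$$
The vector sum is $O_P(\sqrt{sn})$, by the argument used for $G$. Also $\|\mathbb X_S\|=O_P(\sqrt n)$ and $\|\hat\delta\|=O_P(\sqrt{s/n})$. Hence $\sum\chi(U_i/\hat h)=O_P(s)$.

Since $E\chi(\sqrt\alpha\,U_1/\sigma)=\sigma^{1+\gamma}\phi'(\sigma)$, the mean value theorem yields
$$\hat\sigma-\sigma_*=-\frac{1+o_P(1)}{n\sigma_*^{1+\gamma}\phi''(\sigma_*)}\Big\{\sum\chi(U_i/h_*)+O_P(s)\Big\}.$$
The summands are i.i.d., bounded and centered. The remaining claims follow from the central limit theorem and the last sentence of Section A.6. ∎

### A.8 Proof of Corollary 8

The two counts give $K(\tau)\ge m/2$ and $K(R\tau)\le qm+m\le2qm$. Take $\sigma_-=\sigma_*=\sqrt\alpha\,\tau$ and $\sigma_+=R\sigma_*$. Then $\Phi(\sigma_+)/\Phi(\sigma_*)\le4qR^{-\gamma}=1/2$, and $N=K(\tau)\ge m/2$.

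So Theorem 5 applies with $\theta=1/2$. Its point has $\hat h\le R\tau$ and $\hat W\ge(\hat h/\tau)^\gamma m/2$. Therefore
$$\hat\eta^2\le2\alpha\tau^2R^{2-\gamma}L/m=\eta_*^2.$$

The calibrating penalty has $\lambda=2A\omega\eta$ and $a=1/\omega$. It satisfies (6) with equality, and (7) reads $\beta_{\min}\ge2A(1+A)\eta$, which holds whenever $\eta\le2\eta_*$. The point of Theorem 5 is therefore stationary for its own calibrating penalty, so it is calibrated. Theorem 3(ii) applies to every calibrated pair with $\hat\eta\le2\eta_*$ and gives the conclusions. ∎

## References

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Castilla, E., Ghosh, A., Jaenada, M. and Pardo, L. (2020). On regularization methods based on Rényi's pseudodistances for sparse high-dimensional linear regression models. arXiv:2007.15929.

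Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

d'Orsi, T., Novikov, G. and Steurer, D. (2021a). Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

d'Orsi, T., Liu, C.-H., Nasser, R., Novikov, G., Steurer, D. and Tiegel, S. (2021b). Consistent estimation for PCA and sparse regression with oblivious outliers. arXiv:2111.02966.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* 57.

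Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99.

Ghosh, A. and Majumdar, S. (2020). Ultrahigh-dimensional robust and efficient sparse regression using non-concave penalized density power divergence. *IEEE Trans. Inform. Theory* 66.

Hammouda, I., Ndaoud, M. and Seghouane, A.-K. (2024). Robust regression under adversarial contamination: theory and algorithms for the Welsch estimator. arXiv:2412.19183.

Kawashima, T. and Fujisawa, H. (2017). Robust and sparse regression via γ-divergence. *Entropy* 19.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45.

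Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. *Electron. J. Stat.* 15.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46.

Miao, M., Zheng, S., Wang, Y.-G. and Jiang, J. (2026). Adaptive redescending regression with q-polynomial losses. arXiv:2611.27399.

Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted ℓ₁-penalized robust regression. *Electron. J. Stat.* 15.

Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.

Zhang, R., Mei, Y., Shi, J. and Xu, H. (2019). Robustness and tractability for non-convex M-estimators. arXiv:1906.02272.
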